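# Can Pairwise Mutual Informations Guarantee More Individual Secrecy Than Time Sharing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Ong and Asadi stated an individual secrecy rate region for deterministic Marton codes on the two-receiver broadcast channel with an eavesdropper. It depends only on the five quantities $I(U_k;Y_k)$, $I(U_k;Z)$ and $I(U_1;U_2)$. For all values with $I(U_k;Y_k)>I(U_k;Z)$, we determine the largest region that these quantities guarantee on every finite channel. It is the origin for deterministic encoders, and time sharing between wiretap codes for stochastic encoders. The stated region is therefore not achievable in general. Even with unlimited randomness, it must be shrunk by a factor of exactly two in the worst case.

The proof rests on a converse for parallel links with an eavesdropper that acts like a random hash. For any number of receivers, we obtain necessary and sufficient rate conditions that differ by shifts of at most six bits. These cover deterministic codes on arbitrary finite links, and every randomness rate on erasure links. We also obtain the exact secure degrees-of-freedom region of a peak-limited Gaussian channel with parallel on–off links, a fast-fading eavesdropper and no channel state at the transmitter.

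## I. Introduction

### A. Background

Wiretap codes protect a message by randomizing its codeword [2], [3]. When several messages need only be secret one at a time, each can also mask the others, as Carleial and Hellman observed [4]. Chen et al. [5] and Mansour et al. [6] developed this notion of individual secrecy for broadcast channels. They gave general inner bounds, with matching converses for classes of ordered channels.

The amount of encoder randomness needed for one confidential message was studied by Watanabe and Oohama [8] and by Bloch and Kliewer [9]. He et al. [10] found the secure degrees of freedom of a broadcast channel with an unknown eavesdropper, assuming fixed legitimate links and unrestricted randomization.

Tan, Ong and Asadi [1] asked whether encoder randomness can be avoided altogether. In a Marton code [7], the auxiliary codeword used for one message varies with the other message, which resembles wiretap randomization. They stated an achievable region based on this idea, and asked for further comparison of its performance. We ask how large any region of this form can be, whatever code is used.

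### B. Contributions

1. **The best possible guarantee.** Theorem 1 determines what the mutual informations used in [1] guarantee across all finite channels, for any number of receivers. In particular, [1, Theorem 1] fails on a channel with nine inputs. With stochastic encoders, half of its region is always achievable, and no larger fraction is.
2. **Capacity up to constant shifts.** Theorem 2 treats parallel links with a *mixing* eavesdropper, such as one who sees a fresh universal hash of each input. No channel ordering is assumed. The bounds match up to constant shifts for deterministic codes on arbitrary links, and for every randomness rate on erasure links.
3. **A Gaussian counterpart.** Theorem 3 gives the exact trade-off between secure degrees of freedom and encoder randomness for peak-limited on–off links with a fast-fading eavesdropper.

All three use the same converse. From an arbitrary code, we construct a variable that the eavesdropper almost knows. Given this variable, the eavesdropper receives information at nearly the largest rate still possible.

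### C. Paper Organization

Section II defines the model. Section III states the lemmas and theorems, and Section IV discusses them. The appendices contain the proofs.

## II. System Model

Logarithms are to base two, and $[x]^+=\max\{x,0\}$. The subscript $i$ always denotes time. For $B\subseteq[1:K]$, a subscript $B$ denotes a sum of numbers, as in $R_B=\sum_{k\in B}R_k$, or a tuple of random variables, as in $M_B$. We write $M=M_{[1:K]}$.

A memoryless channel $p(y_1,\dots,y_K,z|x)$ has $K\ge2$ receivers and an eavesdropper. Alphabets are finite except in the Gaussian model.

*Definition 1:* A code of length $n$ has independent uniform messages $M_k\in\mathcal M_k$, an encoder $X^n=f(M,W)$, and a decoder of $M_k$ from $Y_k^n$ for each $k$. The variable $W$ is uniform, independent of $M$, and private to the encoder. The code is known to everyone.

A sequence of codes has rates $R=(R_1,\dots,R_K)$ if $\frac1n\log|\mathcal M_k|\to R_k$. It has randomness rate $\rho$ if $H(W)\le n\rho+o(n)$. For $\rho=0$ we require $W$ to be constant, which gives the deterministic codes of [1]. For $\rho=\infty$ we allow any $p(x^n|m)$.

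*Definition 2:* Let $\mathcal J$ be a family of nonempty sets whose union is $[1:K]$. A rate tuple is achievable if, along some sequence of codes, all error probabilities vanish and $\frac1nI(M_J;Z^n)\to0$ for every $J\in\mathcal J$. The closure of the set of tuples achievable with randomness rate $\rho$ is denoted by $\mathcal C_\rho$.

Individual secrecy is the case where $\mathcal J$ consists of the singletons. Joint secrecy is the case $\mathcal J=\{[1:K]\}$. For finite $\rho$ and $J\in\mathcal J$, every such sequence of codes satisfies

$$I(X^n;Z^n)\le I(M_J;Z^n)+H(M_{J^c},W)\le n(\rho+R_{J^c})+o(n).\tag{1}$$

## III. The Limits of Secrecy from Marton Coding

### A. The Region Under Review

For $K=2$ and individual secrecy, [1, Theorem 1] asserts that $\mathcal R\subseteq\mathcal C_0$. Here $\mathcal R$ is the union over $p(u_1,u_2,x)$ of the pairs satisfying, for $\{k,k'\}=\{1,2\}$,

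$$2I(U_{k'};Z)<R_k<\min\{I(U_k;Y_k)-I(U_k;Z),\ 2I(U_k;Y_k)-2I(U_1;U_2)\},$$

$$2I(U_1;U_2)<R_1+R_2<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).$$

The proof in [1, Appendix D] uses $I(U_1^n;Z^n)=nI(U_1;Z)$, which treats $U_2^n$ as memoryless noise. This fails for an eavesdropper who knows the codebook of $U_2^n$. The Marton-type bound in [5, Theorem 10] has an extra hypothesis, which reduces to $I(U_1;U_2|Z)=0$ when there is no common layer.

### B. An Intuition and the Obstacle

Let $X=(X_1,X_2)\in\mathbb F_q^2$. Receiver $k$ sees $X_k$ with a small probability $\alpha$, and an erasure otherwise. The eavesdropper sees a fresh uniform nonzero $S$, together with $X_2-SX_1$.

If $X_2^n$ is uniform noise, it hides $X_1^n$ perfectly. If both are codewords that the receivers can decode, each has entropy at most about $n\alpha\log q$. The eavesdropper's $n$ equations should then reveal both. This suggests that one link must carry noise while the other carries data.

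A converse must also exclude correlated inputs and algebraic codes, and these can matter. If $S$ were fixed, we could use the same capacity-achieving linear code on both links. The eavesdropper would learn only $M_2-SM_1$, and individual secrecy would cost nothing. We must show that no code achieves such alignment when $S$ varies.

### C. The Channel Class

The links are *parallel* if $X=(X_1,\dots,X_K)$ and $p(y_k|x)=p(y_k|x_k)$. Let $C_k$ be the capacity of link $k$. An *erasure link* delivers $X_k$ with probability $\alpha_k\in(0,1]$ and erases it otherwise. For erasure links, put

$$N_k=\log|\mathcal X_k|,\qquad N=\sum_kN_k,\qquad \beta_k=\frac{1-\alpha_k}{\alpha_k},$$

so that $C_k=\alpha_kN_k$.

The eavesdropper's Bhattacharyya coefficient is $b(x,x')=\sum_z\sqrt{p(z|x)p(z|x')}$, with an integral for continuous outputs. The eavesdropper is *$\ell$-mixing* if

$$\max_{p(x)}I(X;Z)\le\ell\qquad\text{and}\qquad b(x,x')\le2^{1-\ell}\ \text{ for all }x\ne x'.$$

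One example is a fresh universal hash of $X$ to $\ell$ bits, revealed with its seed. In that case $b$ is the collision probability.

Our main example is the *line channel*. Let $q\ge2K-1$ be a prime power and let $X\in\mathbb F_q^K$. At each use, draw a direction $S=(1,S_2,\dots,S_K)$ with independent uniform nonzero entries. The eavesdropper sees $S$ and the line $X+\mathbb F_qS$. Independently, draw $\omega$ uniformly from $[0,1]$. Receiver $k$ sees $X_k$ if $\omega\le\alpha_k$, and an erasure otherwise.

There are $q^{K-1}$ lines in each direction, and $b(x,x')\le(q-1)^{1-K}\le2q^{1-K}$ for $x\ne x'$. Hence this eavesdropper is $\ell$-mixing with $\ell=(K-1)\log q$. Each coordinate takes every value exactly once on the observed line. Thus a uniform $X$ gives

$$I(X_k;Z)=0,\qquad I(X_k;Y_k)=\alpha_k\log q.\tag{2}$$

### D. What the Eavesdropper Learns from an Arbitrary Code

The first lemma is general enough to cover the Gaussian model too.

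**Lemma 1.** Let $\mathcal T$ be finite. For each $t\in\mathcal T$, let $\pi_t$ be a finite partition of $\mathcal X$, with $\pi_t(x)$ the cell containing $x$. Suppose that numbers $\kappa$ and $\lambda_t$ satisfy the following.

- (A) For all $x,x'$, some $t$ has $\pi_t(x)=\pi_t(x')$ and $b(x,x')\le2^{\kappa-\lambda_t}$.
- (B) If $X$ is confined to one cell of $\pi_t$, then $I(X;Z)\le\lambda_t$.

Put $c=\kappa+2\log|\mathcal T|$. For every law of $X^n$, there is a function $T^n$ of $X^n$ such that $G=(T_i,\pi_{T_i}(X_i))_{i=1}^n$ and $\lambda=\frac1n\sum_i\mathrm E\lambda_{T_i}$ satisfy

$$H(G|Z^n)+\big[n\lambda-I(X^n;Z^n|G)\big]\le nc.\tag{3}$$

Both terms on the left are nonnegative.

*Proof:* See Appendix A.

For a mixing eavesdropper, $G$ reveals some input letters completely and leaves the others unspecified. This is related to the decomposition into fixed and dense coordinates used by Göös et al. [13]. The proof also sums over agreement patterns, as in distributed leftover hashing [14]. Here these ideas yield a converse.

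**Lemma 2.** Consider $n$ uses of parallel links with an $\ell$-mixing eavesdropper. Let $M_1,\dots,M_K$ be finite random variables, not necessarily uniform or independent, and take any $p(x^n|m)$. Put

$$\Gamma_J=\tfrac1nH(M_J|Z^n),\qquad \Gamma_k=\Gamma_{\{k\}},\qquad \eta=\tfrac1n\sum_kH(M_k|Y_k^n).$$

There is $\tau\in[0,1]$ such that, for all $k$,

$$\Gamma_k\le\tau C_k+3+\eta,\qquad \tfrac1nI(X^n;Z^n)\ge\tau\ell-3.\tag{4}$$

For erasure links, the same $\tau$ also satisfies, for every $J$,

$$\Gamma_J+\sum_k\beta_k[\Gamma_k-3-\eta]^+\le\tau(N-\ell)+3+\eta.\tag{5}$$

*Proof:* See Appendix B.

### E. Sufficient Conditions for Preselected Codewords

**Lemma 3.** Consider any memoryless channel, and let $\mathcal A=\{k:R_k>0\}$. Take independent finite-valued $U_k$, $k\in\mathcal A$, and a finite-valued input drawn from $p(x|u_{\mathcal A})$. Suppose that $R_k\le\tilde R_k<I(U_k;Y_k)$ for $k\in\mathcal A$, and that

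$$\tilde R_B-R_{B\cap J}\ge I(U_B;Z),\qquad \rho+R_{J^c}\ge I(X;Z)\tag{6}$$

for all $J\in\mathcal J$ and all nonempty $B\subseteq\mathcal A$. Then $R\in\mathcal C_\rho$.

*Proof:* See Appendix C.

For $\rho=0$, the code is that of [1] with independent auxiliaries and uniform preselection. The analysis uses standard tools: the resolvability method of Hou and Kramer [15], and superposition in place of channel prefixing [8], [16].

### F. The Best Guarantee and the Capacity Regions

Fix $a_k>e_k\ge0$ for $k\in[1:K]$, and fix $\mu\ge0$. Let $\mathcal F$ be the family of finite channels on which some $p(u_1,\dots,u_K,x)$ gives

$$I(U_k;Y_k)=a_k,\qquad I(U_k;Z)=e_k,\qquad I(U_k;U_{k'})=\mu\quad(k\ne k').$$

Put $s_k=a_k-e_k$, and define the time-sharing simplex

$$\Delta=\Big\{R\in\mathbb R_+^K:\ \sum_kR_k/s_k\le1\Big\}.$$

**Theorem 1.** Under individual secrecy, every channel in $\mathcal F$ has $\Delta\subseteq\mathcal C_\infty$. For every $\delta>0$, some channel in $\mathcal F$ has

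$$\mathcal C_\infty\subseteq(1+\delta)\Delta\qquad\text{and}\qquad\mathcal C_\rho\subseteq[0,\rho]^K\ \text{ for all finite }\rho.$$

Consequently,

$$\bigcap_{\mathcal F}\mathcal C_\infty=\Delta,\qquad\bigcap_{\mathcal F}\mathcal C_0=\{0\}.$$

**Corollary 1.** Let $K=2$, with individual secrecy.

1. On the line channel with $q=3$ and $\alpha_1=\alpha_2=\frac12$, we have $\mathcal R\supseteq(0,\frac12\log3)^2$ but $\mathcal C_0=\{0\}$.
2. On every finite channel, $\frac12\mathcal R\subseteq\mathcal C_\infty$. No constant larger than $\frac12$ has this property.

*Proof of Theorem 1 and Corollary 1:* See Appendix D.

The next theorem shows that the converse behind these statements is tight up to constants.

**Theorem 2.** Consider parallel links with an $\ell$-mixing eavesdropper, and any family $\mathcal J$.

*Necessity.* If $R\in\mathcal C_\rho$, then some $\tau\in[0,1]$ satisfies, for all $k$ and all $J\in\mathcal J$,

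$$R_k-3\le\tau C_k,\qquad\tau\ell\le\rho+R_{J^c}+3,\tag{7}$$

and, for erasure links,

$$R_J-3+\sum_k\beta_k[R_k-3]^+\le\tau(N-\ell).\tag{8}$$

*Sufficiency.* Let $\mathcal A=\{k:R_k>0\}$. Suppose that some $\tau\in[0,1]$ satisfies, for all $k\in\mathcal A$ and all $J\in\mathcal J$,

$$R_k+3\le\tau C_k,\qquad\tau\ell\le\rho+R_{J^c}.\tag{9}$$

If $\rho=0$, then $R\in\mathcal C_0$ for arbitrary links. For erasure links and any $\rho$, we have $R\in\mathcal C_\rho$ provided that also

$$R_J+3+\sum_{k\in\mathcal A}\beta_k(R_k+3)\le\tau(N-\ell)\quad\text{for all }J\in\mathcal J.\tag{10}$$

*Proof:* See Appendix E.

*Remark 1:* For erasure links and $\rho=\infty$, if $R$ satisfies (7) and (8), then $([R_k-6]^+)_k$ is zero or satisfies (9) and (10). The gap is therefore at most six bits per receiver, whatever the alphabets, erasure probabilities and number of receivers.

Finally, consider real inputs, each confined to an interval of length $2^L$, where $L$ is an integer. The outputs are

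$$Y_k=(O_k,\ O_kX_k+\xi_k),\qquad Z=(\Theta,\ \Theta X+\xi).$$

Here $O_k$ is Bernoulli with parameter $\alpha_k\in(0,1]$, and $\Theta$ is an $n_e\times K$ matrix with $n_e\ge1$. The entries of $\Theta$ and all noise variables are standard Gaussian. All these variables are independent, fresh at each use, and unknown to the transmitter.

Call $(d,\varrho)\in\mathbb R_+^K\times[0,\infty]$ *attainable* if there are $\rho(L)$ and $R(L)\in\mathcal C_{\rho(L)}$ with $R(L)/L\to d$ and $\rho(L)/L\to\varrho$.

**Theorem 3.** For this Gaussian channel, $(d,\varrho)$ is attainable if and only if some $\tau\in[0,1]$ satisfies, for all $k$ and all $J\in\mathcal J$,

$$d_k\le\tau\alpha_k,\qquad\tau n_e\le\varrho+d_{J^c},\qquad d_J+\sum_k\beta_kd_k\le\tau(K-n_e).\tag{11}$$

*Proof:* See Appendix F.

## IV. Discussion and Conclusion

By Theorem 1, no change of constants or inequalities in the five quantities of [1] can give a valid bound beyond time sharing. A better bound must use more information about the channel. Our example points to $I(U_1;U_2|Z)$, which equals $\log q$ on the line channel with uniform $X$ and $U_k=X_k$.

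Theorem 2 answers the title question of [1] for parallel links with a mixing eavesdropper. Take two links of capacity $C$. If $C\ge\ell+3$, deterministic codes keep both messages individually secret at rate $C-3$. If $C<\ell$, then (7) forces

$$R_k\le3+\frac{6C}{\ell-C}.$$

This is at most nine bits when $C\le\ell/2$, however large $C$ is. Under joint secrecy, (7) limits deterministic codes to $R_k\le3+3C_k/\ell$, which quantifies for this class a difficulty anticipated in [1, Section IV].

The Gaussian model has the same threshold. Take individual secrecy with $K=2$, $n_e=1$ and $\alpha_k=\alpha$. With unlimited randomness, the largest symmetric point is $d_k=\alpha/(2-\alpha)$. With $\varrho=0$, the point $(1,1)$ is attainable at $\alpha=1$, but only the origin is attainable for any $\alpha<1$.

We have not obtained matching bounds for general links with positive randomness rate, nor removed the constant shifts in Theorem 2.

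## Appendix A: Proof of Lemma 1

We use the following bound from [11]; see also [12]. If $\tilde X$ is an independent copy of $X$, then

$$I(X;Z)\ge-\mathrm E\log\mathrm E\big[b(X,\tilde X)\,\big|\,X\big].\tag{12}$$

To verify it, put $r(z)=\mathrm E\sqrt{p(z|\tilde X)}$. Compare the posterior of $X$ with the law $P_X(dx)\sqrt{p(z|x)}/r(z)$. Nonnegativity of divergence gives $I(X;Z)\ge\mathrm E\log\big(\sqrt{p(Z|X)}/r(Z)\big)$. Jensen's inequality, conditionally on $X$, then gives (12).

For $t^n\in\mathcal T^n$, define

$$P_{t^n}(x^n)=\mathrm P\{\pi_{t_i}(X_i)=\pi_{t_i}(x_i)\text{ for all }i\}.$$

Let $T^n(x^n)$ maximize $P_{t^n}(x^n)2^{-\sum_i\lambda_{t_i}}$, with ties broken in a fixed order. By (A),

$$b(x,x')\le2^\kappa\sum_t2^{-\lambda_t}\mathbf 1\{\pi_t(x)=\pi_t(x')\}.$$

The Bhattacharyya coefficient of a product channel is the product of the coefficients. Expanding that product and bounding each term by the largest gives

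$$\mathrm E\prod_ib(x_i,\tilde X_i)\le2^{n\kappa}|\mathcal T|^n\,P_{T^n(x^n)}(x^n)\,2^{-\sum_i\lambda_{T_i(x^n)}}.$$

Applying (12) to $n$ channel uses yields

$$I(X^n;Z^n)\ge\mathrm E[-\log P_{T^n}(X^n)]+n\lambda-n\kappa-n\log|\mathcal T|.$$

Now compare $G$ with the variable obtained by drawing $t^n$ uniformly, independently of $X^n$, and reporting $t^n$ and the corresponding cells. Entropy is at most cross-entropy, so

$$H(G)\le\mathrm E[-\log P_{T^n}(X^n)]+n\log|\mathcal T|.$$

Therefore $I(X^n;Z^n)\ge H(G)+n\lambda-nc$. Since $G$ is a function of $X^n$,

$$I(X^n;Z^n)=H(G)-H(G|Z^n)+I(X^n;Z^n|G),$$

and (3) follows.

Given $G$, the channel remains memoryless and $X_i$ lies in a known cell of $\pi_{T_i}$. Hence (B) gives $I(X^n;Z^n|G)\le n\lambda$. ∎

## Appendix B: Proof of Lemma 2

**General consequences of Lemma 1.** Define

$$r_k=\tfrac1nI(M;Y_k^n|G),\qquad\nu=\tfrac1nI(X^n;Z^n|M,G).$$

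We have $H(M_k|G)\le nr_k+H(M_k|Y_k^n)$ and $H(G|Z^n)\le nc$. Also, $I(X^n;Z^n)\ge I(X^n;Z^n|G)\ge n(\lambda-c)$. Thus

$$\Gamma_k\le r_k+c+\eta,\qquad\tfrac1nI(X^n;Z^n)\ge\lambda-c.\tag{13}$$

The Markov chain $(M,G)\to X^n\to Z^n$ gives $I(M;Z^n|G)=I(X^n;Z^n|G)-n\nu$. Therefore

$$
\begin{aligned}
n\Gamma_J&\le H(G|Z^n)+H(M|G,Z^n)\\
&=H(G|Z^n)+H(M|G)-I(X^n;Z^n|G)+n\nu.
\end{aligned}
$$

Using (3) and $H(M|G)\le\sum_kH(M_k|G)$, we obtain

$$\Gamma_J\le\sum_kr_k+\nu-\lambda+c+\eta.\tag{14}$$

**Mixing eavesdroppers.** Take $\mathcal T=\{0,1\}$. Let $\pi_0$ consist of singletons, with $\lambda_0=0$. Let $\pi_1$ have one cell, with $\lambda_1=\ell$. Conditions (A) and (B) hold with $\kappa=1$, so $c=3$.

Put $\tau=\frac1n\sum_i\mathrm P\{T_i=1\}$, so that $\lambda=\tau\ell$. When $T_i=0$, the variable $G$ determines $X_i$. Hence

$$r_k\le\tfrac1n\sum_iI(X_{k,i};Y_{k,i}|G)\le\tau C_k.$$

Together with (13), this proves (4).

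**Erasure links.** Put $h_k=\frac1nH(X_k^n|M,G)$, so that $\nu\le\sum_kh_k$. Since $Y_k^{i-1}$ is obtained from $X_k^{i-1}$ by independent erasures,

$$
\begin{aligned}
nr_k&\le\sum_iI(M,X_k^{i-1};Y_{k,i}|G)\\
&=\alpha_k\sum_iI(M,X_k^{i-1};X_{k,i}|G)\\
&=\alpha_k\Big(\sum_iH(X_{k,i}|G)-nh_k\Big).
\end{aligned}\tag{15}
$$

The last sum is at most $n\tau N_k$. Thus $\nu\le\tau N-\sum_kr_k/\alpha_k$, and (14) becomes

$$\Gamma_J+\sum_k\beta_kr_k\le\tau(N-\ell)+3+\eta.$$

Finally, $r_k\ge[\Gamma_k-3-\eta]^+$ by (13), which proves (5). ∎

## Appendix C: Proof of Lemma 3

We may assume that $\rho$ is finite.

**Code generation.** Give $M_k$ and $W$ ranges of sizes $\lceil2^{nR_k}\rceil$ and $\lceil2^{n\rho}\rceil$. For $k\in\mathcal A$, let $l_k$ range over a set $\mathcal L_k$ of size $\lceil2^{n(\tilde R_k-R_k)}\rceil$. Draw all sequences $u_k^n(m_k,l_k)$ independently, with i.i.d. letters from $p(u_k)$.

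For each $v=(m,w)$, preselect indices $l_k(v)$ independently and uniformly. Draw $x^n(v)$ by passing the selected sequences through $p(x|u_{\mathcal A})$. These choices are part of the public code. The encoder sends $x^n(M,W)$.

**Decoding.** Averaged over codes, the transmitted auxiliary sequences, the input and the outputs are jointly i.i.d. The sequences belonging to any other value of $m_k$ are independent of $Y_k^n$. Since $\tilde R_k<I(U_k;Y_k)$, the usual random coding argument gives vanishing average error.

**Secrecy.** Fix $J$. Below, $p$ denotes the i.i.d. law. Define

$$\imath_X=\log\frac{p(Z^n|X^n)}{p(Z^n)},\qquad\imath_B=\log\frac{p(Z^n|U_B^n)}{p(Z^n)}.$$

Let $v$ be the transmitted index, and let $\mathcal V$ be the set of all $v'$ with $m'_J=m_J$. The leakage is at most the conditional divergence of the law of $Z^n$ given $M_J$ from $p(z^n)$. Its average over codes is therefore at most

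$$\mathrm E\log\Big(\frac1{|\mathcal V|}\sum_{v'\in\mathcal V}\frac{p(Z^n|x^n(v'))}{p(Z^n)}\Big).\tag{16}$$

Condition on $v$, its preselected indices, and $(U_{\mathcal A}^n,X^n,Z^n)$. By (6), the term $v'=v$ contributes at most $2^{\imath_X-nI(X;Z)}$ inside the logarithm.

For $v'\ne v$, let $B$ be the set of $k\in\mathcal A$ with $(m'_k,l_k(v'))=(m_k,l_k(v))$. The remaining auxiliary sequences of $v'$ are fresh. Since the $U_k$ are independent, the likelihood ratio of $v'$ has conditional mean $2^{\imath_B}$, which is $1$ for empty $B$. The expected fraction of indices $v'\neq v$ having a given nonempty $B$ is at most

$$\prod_{k\in B}|\mathcal L_k|^{-1}\prod_{k\in B\setminus J}|\mathcal M_k|^{-1}\le2^{-n(\tilde R_B-R_{B\cap J})}\le2^{-nI(U_B;Z)}.$$

By Jensen's inequality, (16) is at most

$$
\begin{aligned}
&\mathrm E\log\Big(1+2^{\imath_X-nI(X;Z)}+\sum_{B\ne\emptyset}2^{\imath_B-nI(U_B;Z)}\Big)\\
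&\quad\le K+1+\mathrm E|\imath_X-nI(X;Z)|+\sum_{B\ne\emptyset}\mathrm E|\imath_B-nI(U_B;Z)|.
\end{aligned}
$$

This is $o(n)$ by the law of large numbers in $L^1$. Thus the sum of all error probabilities and normalized leakages has vanishing mean, and some sequence of codes makes it vanish. ∎

## Appendix D: Proof of Theorem 1 and Corollary 1

**Achievability.** By [3], a stochastic encoder can secretly send any rate below $I(U_k;Y_k)-I(U_k;Z)=s_k$ to receiver $k$. Serving the receivers in turn with independent codes gives $\Delta\subseteq\mathcal C_\infty$.

**The channel.** Put $L=\log q$, $\gamma=L^{-1/2}$ and $\alpha_k=s_kL^{-1/2}$. Take $q$ large enough that all $\alpha_k\le\frac12$. Modify the line channel in two ways.

- At each use it is switched on with probability $\gamma$, independently of everything else. All receivers and the eavesdropper see the switch. When it is off, their line-channel outputs are blank.
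- An additional finite input $Q=(Q_1,\dots,Q_K)$ is always delivered without noise to all receivers and the eavesdropper.

Call the new outputs $Y_k'$ and $Z'$. Choose $X,Q_1,\dots,Q_K,D$ independent, with $X$ uniform, $H(Q_k)=e_k$ and $H(D)=\mu$. Set $U_k=(X_k,Q_k,D)$. By (2),

$$I(U_k;Y_k')=e_k+\gamma\alpha_kL=a_k,\qquad I(U_k;Z')=e_k,\qquad I(U_k;U_{k'})=\mu.$$

So the channel belongs to $\mathcal F$.

**Converse for stochastic encoders.** Take a sequence of codes achieving $R$. Let $V$ consist of $Q^n$ and the switch pattern, both of which appear in every output. Given $V=v$, the remaining outputs come from some number $n_v$ of uses of the line channel. Put $F_v=\sum_kH(M_k|Y_k'^n,V=v)$.

Lemma 2 applies to this conditional law, with $N-\ell=L$. In (5), discard $\Gamma_J\ge0$ and use $[x]^+\ge x$ and $\tau\le1$. This gives

$$\sum_k\beta_k\big(H(M_k|Z'^n,V=v)-3n_v-F_v\big)\le n_v(L+3)+F_v.$$

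The inequality also holds when $n_v=0$, since its left side is then nonpositive.

Now average over $v$. We have $\mathrm En_V=\gamma n$. Fano's inequality gives $\mathrm EF_V=o(n)$, and secrecy gives $H(M_k|Z'^n)=nR_k+o(n)$. Dividing by $n\gamma L$ and letting $n\to\infty$ yields

$$\sum_k(1-\alpha_k)\frac{R_k-3\gamma}{s_k}\le1+\frac3L.$$

As $q\to\infty$, both $\gamma$ and all $\alpha_k$ vanish. Hence $\mathcal C_\infty\subseteq(1+\delta)\Delta$ for large $q$.

**Converse for limited randomness.** First consider the unmodified line channel with all $\alpha_k\le\frac12$, and write $Y=(Y_1,\dots,Y_K)$. Two lines through $X$ with distinct directions determine $X$, so their entropies sum to at least $H(X)$. Averaging over pairs of distinct directions gives $I(X;Z)\ge\frac12H(X)$.

All receivers see erasures simultaneously with probability at least $\frac12$. Hence, for every input law,

$$I(X;Y)\le\tfrac12H(X)\le I(X;Z).$$

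The inequality between the two outer terms also holds for the modified channel, where they become $H(Q)+\gamma I(X;Y|Q)$ and $H(Q)+\gamma I(X;Z|Q)$.

For either channel, denote the whole input and outputs by $X,Y,Z$. The comparison extends to blocks [17] through the telescoping identity

$$I(X^n;Z^n)-I(X^n;Y^n)=\sum_i\big[I(X_i;Z_i|Z^{i-1},Y_{i+1}^n)-I(X_i;Y_i|Z^{i-1},Y_{i+1}^n)\big].$$

Fano's inequality and (1) now give

$$nR_{[1:K]}-o(n)\le I(X^n;Y^n)\le I(X^n;Z^n)\le n(\rho+R_{[1:K]}-R_k)+o(n).$$

Thus $R_k\le\rho$ for every $k$. This completes the proof of Theorem 1.

**Corollary 1.** Part 1 follows from the last converse and from (2) with $U_k=X_k$.

For part 2, every $R\in\mathcal R$ has $R_k<s_k$ for some auxiliaries, so $R/2\in\Delta\subseteq\mathcal C_\infty$. Conversely, take $a_k=1$ and $e_k=\mu=0$. The channel of Theorem 1 then has $\mathcal R\supseteq(0,1)^2$, while every achievable pair satisfies $R_1+R_2\le1+\delta$. ∎

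## Appendix E: Proof of Theorem 2

**Necessity.** Along a sequence of reliable and secret codes, $\eta\to0$, $\Gamma_k\to R_k$, and $\Gamma_J\to R_J$ for $J\in\mathcal J$. Apply Lemma 2 and (1), and pass to a subsequence on which $\tau$ converges. This gives (7) and (8). They extend to the closure by compactness of $[0,1]$.

**Reduction for sufficiency.** If $\tau=0$, then $R=0$. Otherwise, $(R/\tau,\rho/\tau)$ satisfies the hypotheses with $\tau=1$. We may code during a fraction $\tau$ of the time and send a constant during the rest. So assume $\tau=1$. The second condition of (6) then follows from (9).

Suppose that $p(x|u_B)\le2^{-h}$ for all $x$ and $u_B$. By (12),

$$I(X;Z|U_B)\ge-\log(2^{-h}+2^{1-\ell})\ge\min\{h,\ell\}-\log3.$$

Since $I(U_B;Z)=I(X;Z)-I(X;Z|U_B)$, it is enough to verify

$$\tilde R_B-R_{B\cap J}\ge[\ell-h]^++2.\tag{17}$$

**Arbitrary links with $\rho=0$.** Choose independent capacity-achieving inputs $X_k$. For $k\in\mathcal A$, set $U_k=X_k$ and $\tilde R_k=R_k+2$.

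Every $x_k$ of positive probability satisfies

$$C_k=D\big(p(y_k|x_k)\,\|\,p(y_k)\big)\le-\log p(x_k),$$

because $p(y_k)\ge p(x_k)p(y_k|x_k)$. We may therefore take $h=C_{B^c}\ge R_{B^c}$. Now $\tilde R_B-R_{B\cap J}\ge R_{B\setminus J}+2$, and

$$R_{B\setminus J}\ge[R_{J^c}-R_{B^c}]^+\ge[\ell-h]^+.$$

This proves (17).

**Erasure links.** Choose the inputs independently across links, with $X_k$ uniform for $k\notin\mathcal A$. For $k\in\mathcal A$, define

$$h_k=\log\big\lceil2^{N_k-(R_k+3)/\alpha_k}\big\rceil.$$

The exponent is nonnegative by (9), so rounding adds less than one bit. Identify $\mathcal X_k$ with a cyclic group. Let $U_k$ be uniform, and obtain $X_k$ by adding independent noise that is uniform on $2^{h_k}$ elements. Then

$$I_k:=I(U_k;Y_k)=\alpha_k(N_k-h_k)\in(R_k+2,\ R_k+3].$$

Choose $\tilde R_k$ with $\max\{R_k+2,\ I_k-1/K\}\le\tilde R_k<I_k$. The left side of (17) is then at least $2$.

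We may take $h=h_B+N_{B^c}$. Since $I_k+h_k=N_k-\beta_kI_k$, condition (10) gives

$$\tilde R_B-R_{B\cap J}+h\ge N-\sum_{k\in\mathcal A}\beta_k(R_k+3)-R_J-1\ge\ell+2.$$

This proves (17), and Lemma 3 completes both cases. ∎

## Appendix F: Proof of Theorem 3

Constants in $O(\cdot)$ depend only on $K$, $n_e$ and the $\alpha_k$. Every observer knows its own coefficients, so we may translate the inputs into $[0,2^L)^K$.

We use two estimates. First, if $X$ lies in a cube of side $2^{j+1}$, then subtracting its center and applying the Gaussian maximum-entropy bound gives

$$I(X;Z)\le\tfrac{n_e}2\log(1+K4^j)\le n_ej+\tfrac{n_e}2\log(K+1)\qquad(j\ge0).\tag{18}$$

Second, let $j$ be the least integer in $[0:L]$ with $\|x-x'\|_\infty\le2^j$. Then

$$b(x,x')=\mathrm E\,e^{-\|\Theta(x-x')\|_2^2/8}=\big(1+\|x-x'\|_2^2/4\big)^{-n_e/2}\le2^{-n_e(j-2)}.\tag{19}$$

**Converse.** For $j\in[0:L]$ and $\sigma\in\{0,1\}^K$, partition the inputs according to the vector

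$$\big(\lfloor x_k/2^{j+1}+\sigma_k/2\rfloor\big)_{k=1}^K.$$

A half-open interval of length at most $2^j$ contains at most one multiple of $2^j$. Hence two points with $\|x-x'\|_\infty\le2^j$ share a cell for some $\sigma$.

Let $\lambda_{j,\sigma}$ be the right side of (18). By (18) and (19), Lemma 1 applies with $\kappa=O(1)$ and $|\mathcal T|=2^K(L+1)$, so $c=O(\log L)$. Let $\tau L$ be the expected value of the selected scale $j$, averaged over time. Then $\tau\in[0,1]$ and $\lambda=\tau n_eL+O(1)$.

Put $\bar X_k=\lfloor X_k\rfloor$ and $h_k=\frac1nH(\bar X_k^n|M,G)$. Given $\bar X$, the input lies in a unit cube. Thus (18) gives

$$\nu\le\sum_kh_k+O(1).$$

Let $\bar Y_k=(O_k,O_k\bar X_k)$. Given $\bar Y_k$, the unknown part of the signal in $Y_k$ has amplitude at most one. Hence $nr_k\le I(M;\bar Y_k^n|G)+n/2$.

The map from $\bar X_k$ to $\bar Y_k$ is an erasure link, and $\sum_iH(\bar X_{k,i}|G)\le n(\tau L+1)$. The calculation in (15) therefore gives

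$$r_k\le\alpha_k(\tau L-h_k)+O(1).$$

Substitute these bounds into (13) and (14), use (1), and let $n\to\infty$ along a subsequence on which $\tau$ converges. We obtain

$$R_k\le\tau\alpha_kL+O(\log L),\qquad\tau n_eL\le\rho+R_{J^c}+O(\log L),$$

$$R_J+\sum_k\beta_kR_k\le\tau(K-n_e)L+O(\log L).$$

Dividing by $L$ and passing to a further subsequence proves (11).

**Achievability.** As in Appendix E, it is enough to treat $\tau=1$. Let the $X_k$ be independent and uniform on $[0:2^L-1]$. Set

$$h_k=\lfloor(1-d_k/\alpha_k)L\rfloor,\qquad U_k=X_k\bmod2^{L-h_k}.$$

Thus the data occupy the low digits and the masking noise occupies the high digits. Since $H(X_k|X_k+\xi_k)\le H(\lfloor\xi_k\rfloor)=O(1)$, we have $I(U_k;Y_k)\ge d_kL-O(1)$. By (18), $I(X;Z)\le n_eL+O(1)$.

Fix $B$, and put $g_k=h_k$ for $k\in B$ and $g_k=L$ otherwise. Given $U_B$, the coordinates are independent, and $X_k$ is uniform on $2^{g_k}$ points spaced $2^{L-g_k}$ apart. An interval of radius $2^j$ therefore has probability at most $3\cdot2^{-\min\{g_k,L-j\}}$. For $\tilde X$ with this conditional law, (19) gives

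$$\mathrm E\,b(x,\tilde X)\le3^K4^{n_e}\sum_{j=0}^L2^{-n_ej-\sum_k\min\{g_k,L-j\}}.$$

The function $n_ej+\sum_k\min\{g_k,L-j\}$ is concave in $j$. Its minimum is thus attained at an endpoint and equals $\min\{\sum_kg_k,\ n_eL\}$. By (12),

$$
\begin{aligned}
I(U_B;Z)&\le\Big[n_eL-\sum_kg_k\Big]^++O(\log L)\\
&=L\Big[n_e-K+d_B+\sum_{k\in B}\beta_kd_k\Big]^++O(\log L)\\
&\le L(d_B-d_{B\cap J})+O(\log L).
\end{aligned}
$$

The last step uses the third inequality of (11).

For $d_k=0$, take $R_k=0$. For $d_k>0$, take

$$\tilde R_k=d_kL-\sqrt L,\qquad R_k=d_kL-(K+1)\sqrt L.$$

Finally, take $\rho=\varrho L+K(K+2)\sqrt L$.

For large $L$, the decoding conditions of Lemma 3 and the second condition of (6) hold. If $B\cap J\ne\emptyset$, then

$$\tilde R_B-R_{B\cap J}\ge L(d_B-d_{B\cap J})+\sqrt L,$$

which gives the first condition of (6). If $B\cap J=\emptyset$, that condition follows from the one for any member of $\mathcal J$ that meets $B$. Hence $(d,\varrho)$ is attainable. ∎
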